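# Adversarial Regularization as Implicit Weight Decay: Global Convergence and Sample Complexity in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a Wasserstein discriminator with gradient penalty (WGAN-GP) to a supervised loss brings in no new data, and it does not distinguish between networks that fit the labels. Rout (2020) observed that it nevertheless changes the trained network. That paper asked what explains the resulting generalization and whether sample complexity improves. We answer both questions for scalar outputs and full-batch gradient descent.

Near an interpolant, the generator and the discriminator lock into a cycle of period two. For any smooth architecture, this cycle slowly decreases the squared gradient norm of the mean output while keeping the labels fitted. For wide two-layer networks with a smoothed ReLU, we prove that this descent reaches the global minimum, without noise or an explicit penalty. On Gaussian inputs, the minimized quantity is equivalent to the squared norm of the weights.

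Consequently, from a large random initialization, adversarial regularization learns every two-layer target of bounded norm from $O(d)$ samples. Under sole supervision, the same network keeps a constant error on a single neuron after $d^p$ samples, for every fixed $p$.

## 1 Introduction

We study which network gradient descent selects when a supervised loss is augmented with a discriminator. Our aim is to decide whether the discriminator can reduce the number of examples needed to learn.

An over-parameterized network can fit its training set in many ways, and the optimizer chooses among them. Under the squared loss, the gradient disappears once the labels are fitted. If the initialization is large, this happens before the weights have moved appreciably, and the network acts as a kernel method (Chizat, Oyallon, and Bach 2019). Kernel methods need many samples even for very simple targets (Ghorbani et al. 2021).

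Adversarial terms are routinely added to supervised losses in super-resolution and image translation (Ledig et al. 2017; Isola et al. 2017). Rout (2020) isolated their effect in two-layer networks without weight decay, using a WGAN-GP discriminator that sees only outputs. That study reports three findings besides faster training. The gradient does not vanish near the optimum. The neurons reorganize into sparse patterns, even on random labels. A capacity measure based on distance from initialization fails to explain the generalization error. The study closes with two open questions: what explains generalization in this setting, and does the discriminator improve sample complexity?

The objective alone cannot answer these questions, since all interpolants present the same outputs to the discriminator. The answer lies in the dynamics, which we analyze in three steps.

1. For any smooth generator, the non-vanishing gradient produces a descent among interpolants of $R(\theta)=\|\nabla_\theta \frac1n\sum_i f(\theta;x_i)\|^2$ (Theorem 1).
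2. For wide two-layer networks with both layers trained, this descent reaches the global minimum of $R$ (Theorem 2). The neurons condense on a lower-dimensional set (Corollary 1).
3. On Gaussian inputs, $R$ controls generalization (Theorem 3). This gives a gap in sample complexity that exceeds every fixed power of the dimension (Theorem 4).

The sample bounds are explicit. The required width, step size and training time are finite but not explicit.

## 2 Related Works

**Adversarial Regularization.** Guarantees for distribution matching usually draw on additional unpaired data (Chong and Feng 2026; Shrestha et al. 2026). Here both learners receive the same sample. Mescheder, Geiger, and Nowozin (2018) showed that WGAN-GP (Gulrajani et al. 2017) need not converge locally, and that zero-centered penalties restore convergence. In our setting, this failure to converge is the source of the statistical gain.

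**Implicit Regularization.** Backward error analysis predicts a gradient-norm penalty for smooth losses and games (Barrett and Dherin 2021; Rosca et al. 2021). Slow motion along interpolants has been proved for label noise (Li, Wang, and Arora 2022) and for normalized gradient descent (Arora, Li, and Panigrahi 2022). The idea that a two-step oscillation produces a drift comes from the latter work, which is the closest to Theorem 1. Our oscillation arises from the game, needs no eigengap, and yields a different regularizer. The quantity $R$ appears as a lower bound on sharpness in Mulayoff, Michaeli, and Soudry (2021). Wen, Li, and Ma (2023) relate flatness to generalization in networks without biases.

**Global Convergence.** Explicit weight decay moves a network from the kernel solution towards stationary points of the minimum-norm problem (Lyu et al. 2024; Boursier, Pesme, and Dragomir 2025). Chizat and Bach (2018) proved that the infinite-width flow is globally optimal *if* it converges, and we use their escape argument. Unconditional results have been obtained by injecting noise (Wei et al. 2019) or by slowing the neuron directions (Chizat 2022). We obtain convergence from a Łojasiewicz inequality that is uniform in the width. Its proof applies the Carathéodory argument of representer theorems to gradients as well as outputs.

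The statistical comparison of minimum-norm networks with kernels is known (Bach 2017; Wei et al. 2019; Kamath, Montasser, and Srebro 2020). Our contribution is to show that adversarial training realizes it.

## 3 Preliminaries

**Notations.** The training set is $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, and the labels are not all equal. The generator $f(\theta;x)$ has parameters in a Hilbert space $\mathcal H$, which will let us treat all widths at once. Write
$$F(\theta)=(f(\theta;x_i))_{i\le n},\qquad r=F-y,\qquad l=\|r\|^2/(2n).$$
Let $J$ be the derivative of $F$, let $J^\top$ be its adjoint, and put $K=JJ^\top/n$. A bar denotes an average over the training set, so $\nabla\bar f=J^\top\mathbf 1/n$. A subscript $k$ denotes evaluation at the iterate $\theta_k$.

**Definition 1.** (Interpolation manifold) *Let $\mathcal M=\{\theta: r=0,\ K\succ0\}$. Wherever $K\succ0$, let $P=I-J^\top(JJ^\top)^{-1}J$ be the orthogonal projection onto $\ker J$.*

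**Definition 2.** (Mean sensitivity) *Let $R(\theta)=\|\nabla\bar f(\theta)\|^2$ and $R^*(y)=\inf\{R(\theta):F(\theta)=y\}$.*

**Problem Setup.** We use the objective of Rout (2020), with a weight $\lambda$ on the adversarial term. Fix any $\lambda_{GP}>0$. At step $k$, the discriminator parameter $\psi_k$ is any minimizer over a set $\Psi$ of
$$\frac1n\sum_i\big[g(\psi;f(\theta_k;x_i))-g(\psi;y_i)\big]+\lambda_{GP}\,\mathbb E_z\big(|g'(\psi;z)|-1\big)^2.\tag{1}$$
Here $g'=\partial_z g$, and $z$ is uniform on the segment joining a random training output to an independently drawn label.

The generator then takes a gradient step of size $\eta$ on $l(\theta)-\frac\lambda n\sum_i g(\psi_k;f(\theta;x_i))$. With $\delta=\eta\lambda$, this step is
$$\theta_{k+1}=\theta_k-\tfrac1nJ_k^\top(\eta r_k+\delta a_k),\qquad (a_k)_i=-g'(\psi_k;f(\theta_k;x_i)).\tag{2}$$
We take $\eta,\lambda\in(0,1/2]$. Sole supervision is the case $\lambda=0$.

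## 4 Theoretical Analysis

We first state the assumptions and describe the game near an interpolant. The main results then follow this motion over a long horizon and derive its statistical consequences.

### 4.1 Warm-Up: A Cycle of Period Two in the Near Optimal Region

**Assumption 1.** *The discriminator is real analytic in $(\psi,z)$ on the whole finite-dimensional space, and $\Psi$ is a closed ball. The family $\{g(\psi;\cdot):\psi\in\Psi\}$ contains $z\mapsto z$ and $z\mapsto-z$.*

**Assumption 2.** *On every bounded set, $J$ and $\nabla R$ are Lipschitz and, uniformly as $t\to0$,*
$$\nabla\bar f\big(\theta+t\nabla\bar f(\theta)\big)=\nabla\bar f(\theta)+\tfrac t2\nabla R(\theta)+O(t^2).$$

Assumption 1 covers softplus and GELU networks of any depth with a large enough weight bound, since these activations satisfy $\sigma(z)-\sigma(-z)=z$. Assumption 2 holds for every $C^3$ model with finitely many parameters. Constants in this subsection never depend on $\eta$, $\lambda$ or $k$.

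**Lemma 1.** *Let Assumption 1 hold. For $r_k$ in any bounded set, there is $s_k\in\{\pm1\}$ with*
$$\|a_k-s_k\mathbf 1\|\le C\|r_k\|,\qquad |\bar r_k|-s_k\bar r_k\le C\|r_k\|^2.$$

*Proof.* Since $a_k$ is bounded, the sign of $\bar r_k$ works unless $\|r_k\|$ is small. So assume it is small. Let $\mathcal I$ be a compact interval with all labels in its interior. Let $\mathcal I_0$ be a closed interval of positive length inside $(\min y_i,\max y_i)$.

For a fixed number $s$, put $G=g'+s$. We claim that
$$\sup_{z\in\mathcal I}G(\psi;z)^2\le C\int_{\mathcal I_0}G(\psi;z)^2\,dz\qquad\text{for all }\psi\in\Psi.\tag{3}$$
Otherwise the semianalytic set
$$\Big\{(\psi,z,t)\in\Psi\times\mathcal I\times(0,1]:\ \int_{\mathcal I_0}G(\psi;\cdot)^2<t\,G(\psi;z)^2\Big\}$$
has a limit point with $t=0$. The curve selection lemma (Łojasiewicz 1965) gives an analytic arc $(\psi(\zeta),z(\zeta),t(\zeta))$ that starts at this point and lies in the set for $\zeta>0$. Write $G(\psi(\zeta);z)=\zeta^j\tilde G(\zeta,z)$ with $\tilde G(0,\cdot)\not\equiv0$ on $\mathcal I$. By analyticity, $\tilde G(0,\cdot)\not\equiv0$ on $\mathcal I_0$. The integral is therefore at least $c\zeta^{2j}$, while $G^2\le C\zeta^{2j}$. This contradicts $t(\zeta)\to0$ and proves (3).

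One of the two linear discriminators has cost $-|\bar r_k|$, so the cost of $\psi_k$ is at most this. The first term of (1) is $O(\|r_k\|)$, so the penalty of $\psi_k$ is also $O(\|r_k\|)$.

The law of $z$ dominates a fixed multiple of Lebesgue measure on $\mathcal I_0$, and $g''$ is uniformly bounded there. Hence $g'(\psi_k;\cdot)$ has no zero in $\mathcal I_0$. Let $-s_k$ be its sign, and put $H=\sup_{\mathcal I}|g'(\psi_k;\cdot)+s_k|$. By (3), the cost of $\psi_k$ is at least $-s_k\bar r_k-H\|r_k\|+cH^2$. Thus
$$(|\bar r_k|-s_k\bar r_k)+cH^2\le H\|r_k\|.$$
Both terms on the left are nonnegative, so $H\le\|r_k\|/c$ and both claims follow. $\square$

Near the optimum, therefore, the discriminator pushes all outputs in the same direction with a force of constant size. To describe the resulting motion, fix $B,\kappa>0$ and set
$$\mathcal U=\{\|\theta\|\le B,\ K\succeq\kappa I\},\qquad \mathcal U_0=\{\|\theta\|\le B-1,\ K\succeq2\kappa I\}.$$
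The set $\mathcal U$ contains a neighborhood of $\mathcal U_0$ of fixed radius. Take $\eta$ so small that $\eta K\preceq I$ on $\mathcal U$. On $\mathcal U$ define
$$M=2K^{-1}-\eta I,\qquad b=M^{-1}\mathbf 1,\qquad D=\min_{s=\pm1}\|r-\delta sb\|_M,$$
where $\|e\|_M^2=e^\top Me$. These norms are uniformly equivalent to the Euclidean norm. The maps $M$, $b$ and $P$ are bounded and Lipschitz on $\mathcal U$, and $\bar b\ge\kappa/2$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are $c_1\in(0,1]$ and $C_1\ge2$ such that the following holds for small $\eta,\lambda$. If $\theta_k,\theta_{k+1}\in\mathcal U$ and $D_k\le c_1$, then $\|\theta_{k+1}-\theta_k\|\le C(\eta D_k+\delta)$ and*
$$D_{k+1}\le(1-\eta\kappa/2)D_k+\kappa C_1\delta^2/4.\tag{4}$$
*Call $\theta_k$ locked if $D_k\le C_1\lambda\delta$. In that case $\theta_{k+1}$ is locked, $s_{k+1}=-s_k$, $r_k=O(\delta)$ and $r_k+r_{k+1}=O(\lambda\delta)$.*

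*Proof.* Put $e_k=r_k-\delta s_kb_k$. Since $Mb=\mathbf 1$,
$$\|e_k\|_{M_k}^2=D_k^2+2n\delta(|\bar r_k|-s_k\bar r_k).$$
Suppose $D_k\le c_0\delta$ for a small constant $c_0$. Then $\|r_k\|\le C\delta$ and $|\bar r_k|\ge\kappa\delta/4$, so Lemma 1 forces $s_k=\operatorname{sign}\bar r_k$. Otherwise $\|r_k\|\le CD_k$. In both cases Lemma 1 gives $\|e_k\|_{M_k}\le(1+C\delta)D_k$.

Since $\|r_k\|\le C(D_k+\delta)$, the step length $\Delta_k$ is at most $C(\eta D_k+\delta)$. Taylor's formula and the identity $(2I-\eta K)b=K\mathbf 1$ give
$$r_{k+1}+\delta s_kb_k=(I-\eta K_k)e_k+O(\delta\|r_k\|+\Delta_k^2).\tag{5}$$
The matrices $M_k$ and $K_k$ commute, so $I-\eta K_k$ contracts the $M_k$-norm by the factor $1-\eta\kappa$. Both $M$ and $b$ change by $O(\Delta_k)$ in one step. Choosing $s=-s_k$ in the definition of $D_{k+1}$ therefore yields
$$D_{k+1}\le\big(1-\eta\kappa+C\eta(D_k+\lambda)\big)D_k+C\delta^2.$$
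This is (4) once $c_1$ and $\lambda$ are small.

Because $\delta^2=\eta\lambda\delta$, inequality (4) preserves locking. For a locked iterate, $r_k=\delta s_kb_k+O(\lambda\delta)$, and (5) gives $r_{k+1}=-\delta s_kb_k+O(\lambda\delta)$. Finally, $s_{k+1}=\operatorname{sign}\bar r_{k+1}=-s_k$ as soon as $\lambda$ is small. $\square$

The two steps of the cycle cancel to first order. Their remainder accumulates as follows.

**Lemma 3.** *Let $N=2\lceil\delta^{-3/2}\rceil$ and $\tau=N\delta^2$. Suppose $\theta_k\in\mathcal U_0$ is locked and $\eta,\lambda$ are small. Then the next $N$ iterates are locked and lie within $O(\tau)$ of $\theta_k$. Moreover,*
$$\theta_{k+N}=\theta_k-\tfrac\tau4P_k\nabla R_k+O(\tau\sqrt\eta).$$

*Proof.* Write a step from a locked iterate as
$$\theta_{j+1}=\theta_j-\delta s_j\nabla\bar f_j-\tfrac1nJ_j^\top p_j,\qquad p_j=\eta r_j+\delta(a_j-s_j\mathbf 1).$$
Lemmas 1 and 2 give $p_j=O(\eta\delta)$ and $p_j+p_{j+1}=O(\delta^2)$. Assumption 2 gives $\nabla\bar f_{j+1}=\nabla\bar f_j-\frac{\delta s_j}2\nabla R_j+O(\eta\delta)$. Since $s_{j+1}=-s_j$,
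$$\theta_{j+2}-\theta_j=-\tfrac{\delta^2}2\nabla R_j-\tfrac1nJ_j^\top(p_j+p_{j+1})+O(\eta\delta^2).\tag{6}$$
The right side is $O(\delta^2)$, and a single step is $O(\delta)$. By induction, all $N$ iterates stay within $O(\tau)$ of $\theta_k$, remain in $\mathcal U$, and are locked.

Apply $P_k$ to (6) and sum over $j=k,k+2,\dots,k+N-2$. Using $P_jJ_j^\top=0$ and $P_j-P_k=O(\tau)$, we get
$$P_k(\theta_{k+N}-\theta_k)=-\tfrac\tau4P_k\nabla R_k+O(\tau\eta+\tau^2).$$
Also $J_k(\theta_{k+N}-\theta_k)=r_{k+N}-r_k+O(\tau^2)=O(\delta)$, so the component orthogonal to $\ker J_k$ is $O(\delta)$. The claim follows because $\tau$ has order $\sqrt\delta$ and $\delta\le\eta$. $\square$

### 4.2 Main Results: The Implicit Regularizer

Fix a reference initialization $\vartheta\in\mathcal H$, and put
$$\omega=\|\theta_0-\vartheta\|+\eta+\lambda\log(1/\delta).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose the supervised flow $\dot\theta=-\nabla l$ from $\vartheta$ converges to $m_0\in\mathcal M$. Suppose also that the solution of*
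$$\dot m=-\tfrac14P(m)\nabla R(m),\qquad m(0)=m_0,\tag{7}$$
*exists on $[0,T]$. Then, for every $t_0\in(0,T)$,*
$$\sup_{t_0\le k\delta^2\le T}\|\theta_k-m(k\delta^2)\|\to0\qquad\text{as }\omega\to0,$$
*and all these iterates are locked when $\omega$ is small.*

*Proof.* See Appendix A.1.

Adversarial training first goes where sole supervision would stop. It then moves along the interpolants so as to decrease $R$. The limit depends neither on the discriminator architecture nor on $\lambda_{GP}$.

### 4.3 Main Results: Global Convergence

We now consider two-layer networks without biases, with the corner of the ReLU rounded. Fix any $\nu\in(0,1]$. For a neuron $w=(v,u)\in\mathbb R\times\mathbb R^d$, set
$$\phi(w;x)=\frac v2\Big(\langle u,x\rangle+\sqrt{\langle u,x\rangle^2+\nu^2\|w\|^2}\Big),\qquad f(\theta;x)=\sum_{j=1}^h\phi(w_j;x).$$
This neuron is within $\nu\|w\|^2/2$ of $v[\langle u,x\rangle]_+$ and has the same homogeneity. Put $\phi_i=\phi(\cdot\,;x_i)$ and $\chi=\|\nabla\bar\phi\|^2$, so that $R=\sum_j\chi(w_j)$.

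For intuition, take the exact ReLU and replace the sample average by a Gaussian expectation. Then $\bar\phi=v\|u\|/\sqrt{2\pi}$ and $R=\|\theta\|^2/(2\pi)$, which is the weight decay penalty.

We initialize $w_j=\alpha\xi_j/\sqrt h$ with independent $\xi_j\sim\gamma=N(0,I/(d+1))$. To include all widths in one space, take
$$\mathcal H=L^2(\gamma;\mathbb R^{d+1}),\qquad f(\theta;x)=\int\phi(\theta(\xi);x)\,d\gamma(\xi),\qquad \vartheta(\xi)=\alpha\xi.$$
A network of width $h$ is the step function with values $\sqrt h\,w_j$ on $h$ cells of mass $1/h$. This embedding is isometric and preserves outputs and gradients, so it preserves the iteration (2).

Choose the cells by optimal transport from $\gamma$ to the empirical law of the $\xi_j$. Then $\|\theta_0-\vartheta\|\to0$ almost surely as $h\to\infty$. Thus "small $\omega$" means large width, small step size and small adversarial weight. Appendix A.2 verifies Assumption 2 on $\mathcal H$.

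Call $y$ *regular* if $K\succ0$ at every $\theta\in\mathcal H$ with $F(\theta)=y$.

**Theorem 2.** *Let Assumption 1 hold, and suppose $x_i\ne\pm x_j$ for $i\ne j$. Lebesgue-almost every $y$ is regular. For regular $y$ there is $\alpha_0$ with the following property. For every $\alpha\ge\alpha_0$ and $\epsilon>0$ there is $T$ such that, for all sufficiently small $\omega$,*
$$\|r_k\|=O(\delta)\quad\text{and}\quad R(\theta_k)\le R^*(y)+\epsilon\qquad\text{for all }k\ge T/\delta^2.$$
*The same holds for any $\alpha>0$ at which the supervised flow from $\vartheta$ converges to an interpolant.*

*Proof.* See Appendix A.3.

The infimum $R^*(y)$ ranges over networks of every width. The value reached is therefore independent of the initialization.

**Corollary 1.** (Condensation) *In the setting of Theorem 2, there is a closed set $Z$ of positive codimension in the unit sphere, depending only on the data and $\nu$, with the following property. For every open neighborhood $\mathcal N$ of $Z$ and every $\epsilon>0$, all sufficiently late iterates at sufficiently small $\omega$ satisfy*
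$$\sum_{j:\ w_j/\|w_j\|\notin\mathcal N}\|w_j\|^2\le\epsilon.$$

*Proof.* See Appendix A.4.

### 4.4 Main Results: Generalization Error

From now on the $x_i$ and the test input $x$ are independent $N(0,I_d)$ vectors. The target is $f^*=f(\theta^*;\cdot)$, of any width, with $\|\theta^*\|^2\le A$. In Theorems 3 and 4, $C$ depends only on $\nu$.

**Theorem 3.** *If $n\ge Cd$, then with probability at least $0.9$, every $\theta\in\mathcal H$ satisfies*
$$\tfrac{\nu^2}{16}\|\theta\|^2\le R(\theta)\le16\|\theta\|^2$$
*and*
$$\mathbb E_x|f(\theta;x)-f^*(x)|\le\frac1n\sum_i|f(\theta;x_i)-f^*(x_i)|+C\big(R(\theta)+A\big)\sqrt{d/n}.$$

*Proof.* See Appendix A.5.

The bound is of a standard type. Its relevance is that adversarial training minimizes the complexity term that appears in it.

### 4.5 Main Results: Sample Complexity

Let $\mathcal E(\theta)=\mathbb E_x(f(\theta;x)-f^*(x))^2$ and $y^*=(f^*(x_i))_i$. The vector $y^*$ need not be regular, but an arbitrarily small continuous perturbation of it is regular almost surely.

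**Theorem 4.** *Let Assumption 1 hold.*

*(a) (Adversarial regularization) Let $n\ge Cd$. With probability at least $0.9$ over the inputs, the following holds for almost every $y$ in a neighborhood of $y^*$ and every $\alpha\ge\alpha_0$. There is $T$ such that, for all sufficiently small $\omega$,*
$$\mathcal E(\theta_k)\le CA^2(d/n)^{1/3}\qquad\text{for all }k\ge T/\delta^2.$$

*(b) (Sole supervision) Let $f^*$ be the single neuron $(1,u^*)$, with $u^*$ uniform on the unit sphere, so that $A=2$. For every $p$ there is $c_p>0$, depending only on $p$ and $\nu$, with the following property. Let $n\le d^p$ with $d$ large. With probability at least $0.9$ over the inputs and $u^*$, for every $y$, all sufficiently large $\alpha$, and all sufficiently small $\|\theta_0-\vartheta\|+\eta$, the iteration with $\lambda=0$ satisfies*
$$\mathcal E(\theta_k)\ge c_p\qquad\text{for all }k\ge0.$$

*(c) (Zero-centered penalty) Replace the penalty in (1) by $\lambda_{GP}\mathbb E_z\,g'(\psi;z)^2$, and suppose the discriminator family contains a constant. Then (b) also holds for all sufficiently small $\lambda>0$.*

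*Proof.* See Appendix A.6.

Parts (a) and (b) apply to the same network, initialization and step size. To reach an error below $c_p$, adversarial regularization needs $O_p(d)$ samples, while sole supervision needs more than $d^p$. Part (c) shows that the gain disappears when the discriminator's gradient is allowed to vanish.

## 5 Experiments Revisited

We ran no new experiments. Those of Rout (2020) use ten outputs, exact ReLUs, mini-batches and momentum, so the following agreement is qualitative.

- **Why does the gradient not vanish?** The two-sided penalty keeps the discriminator's slope near $\pm1$, and the iterates settle into a cycle (Lemmas 1 and 2).
- **Why do neurons reorganize on random labels?** Corollary 1 holds for almost every label vector, whether or not the labels carry a signal.
- **Why does distance from initialization fail as a measure?** In Theorem 4(a), the final norm is bounded independently of $\alpha$, so the weights travel a distance $\alpha-O(1)$. Under sole supervision they travel $O(1/\alpha)$ (Lemma 5). The network that moves much farther generalizes much better.

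## 6 Discussion

For wide two-layer networks, a WGAN-GP discriminator acts as an implicit weight decay that is carried through to the global optimum. In this setting, the mean sensitivity $R$ explains generalization, and adversarial regularization does improve sample complexity.

The comparison is with unregularized gradient descent from a large initialization. We claim no advantage over explicit weight decay or a small initialization. The discriminator is optimized exactly at every step, and our compactness arguments give no polynomial bound on width or time.

Three questions remain open. (i) What replaces $R$ for vector outputs? (ii) How do mini-batches and momentum alter the cycle? (iii) Does Theorem 2 hold for the exact ReLU, for which $R$ is discontinuous?

## 7 Broader Impact

This work is theoretical. It suggests one practical caution: a change that stabilizes adversarial training can also remove its regularizing effect.

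# Appendix

## A Technical Proofs

### A.1 Proof of Theorem 1

Choose any $B,\kappa$ for which $\mathcal U_0$ contains a neighborhood of the compact set $m([0,T])$. Fix a small $\varrho>0$, and choose $t_1$ so that the supervised flow at time $t_1$ is within $\varrho$ of $m_0$.

*Approach.* On bounded sets, (2) is Euler's scheme for the supervised flow with an $O(\lambda)$ error in the vector field. Put $k_0=\lfloor t_1/\eta\rfloor$. By Grönwall's inequality, $\|\theta_{k_0}-m_0\|\le2\varrho$ for small $\omega$. Hence $D_{k_0}\le C(\varrho+\delta)\le c_1/2$.

*Locking.* As long as the iterates stay in $\mathcal U$, inequality (4) gives
$$D_{k_0+j}\le e^{-\eta\kappa j/2}D_{k_0}+C_1\lambda\delta/2.$$
The iterate is therefore locked after $j_1=\lceil\frac2{\eta\kappa}\log\frac1{\lambda\delta}\rceil$ further steps. Since $\lambda\ge\delta$, these steps have total length at most
$$C\sum_{j<j_1}(\eta D_{k_0+j}+\delta)\le C\big(\varrho+\lambda\log(1/\delta)\big).$$
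For small $\varrho$ and $\omega$, induction shows that the iterates do stay in $\mathcal U_0$. At $k_1=k_0+j_1$ we obtain a locked iterate within $C(\varrho+\omega)$ of $m_0$. Moreover, $k_1\delta^2\to0$ as $\omega\to0$.

*Drift.* By Lemma 3, the points $\theta_{k_1+iN}$ follow Euler's scheme for (7), with step $\tau$ and local error $O(\tau\sqrt\eta)$, as long as they lie in $\mathcal U_0$. The field $P\nabla R$ is bounded and Lipschitz on $\mathcal U$. Grönwall's inequality bounds their distance from the corresponding points of $m$ by $C_T\varrho+o(1)$, with $C_T$ independent of $\varrho$. This bound also keeps them in $\mathcal U_0$ up to time $T$.

The intermediate iterates are locked and within $O(\tau)$ of these points. Let $\omega\to0$ and then $\varrho\to0$. $\square$

### A.2 Properties of Two-Layer Networks

Put $z_i=\langle u,x_i\rangle$ and $e=\nu\|w\|$. For $w\neq0$, define
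$$S_i=\tfrac12\Big(z_i+\sqrt{z_i^2+e^2}\Big)>0,\qquad S_i'=\frac{S_i}{\sqrt{z_i^2+e^2}}\in(0,1),\qquad T_i=\frac{e^2}{2\sqrt{z_i^2+e^2}}\in\big(0,\tfrac e2\big].$$
Differentiation gives
$$\nabla\phi_i(w)=(S_i,\ vS_i'x_i)+vT_i\,w/\|w\|^2.\tag{8}$$
The first coordinate is at least $S_i$. Hence $\chi\ge\bar S^2>0$ away from the origin. By homogeneity, $R(\theta)\ge c\|\theta\|^2$ for every data set, with $c>0$ depending on the data.

The functions $\phi_1,\dots,\phi_n,\chi$ are semialgebraic, positively homogeneous of degree two, and analytic away from the origin. Their Hessians are homogeneous of degree zero, so their gradients are globally Lipschitz. It follows that $F_i=\int\phi_i(\theta)\,d\gamma$ and $R=\int\chi(\theta)\,d\gamma$ have the globally Lipschitz gradients $\nabla\phi_i\circ\theta$ and $\nabla\chi\circ\theta$ on $\mathcal H$.

Taylor's formula near the unit sphere, together with homogeneity, gives for small $t$
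$$\big\|\nabla\bar\phi(w+t\nabla\bar\phi(w))-\nabla\bar\phi(w)-\tfrac t2\nabla\chi(w)\big\|\le Ct^2\|w\|.$$
Taking $L^2(\gamma)$ norms proves Assumption 2.

**Lemma 4.** *Almost every $y$ is regular. If $y$ is regular and $\ell\in\mathbb R$, the following hold on $\mathcal H$.*

*(i) There are $\kappa,\rho>0$ such that $K\succeq2\kappa I$ whenever $R\le\ell$ and $\|r\|\le\rho$.*

*(ii) There are $C,\epsilon_0>0$ and $\sigma\in(0,1)$ such that $|R-\ell|^\sigma\le C\|P\nabla R\|$ at every point of $\mathcal M$ with $|R-\ell|\le\epsilon_0$.*

*Proof.* Let $\Gamma(w)\in\mathbb R^q$ list $\|w\|^2$, the values of $\phi_1,\dots,\phi_n,\chi$, and all inner products of their gradients. Each entry is continuous and positively homogeneous of degree two.

For $\theta\ne0$, the vector $\|\theta\|^{-2}\int\Gamma(\theta)\,d\gamma$ is an average of values of $\Gamma$ on the unit sphere. These values form a compact subset of an affine hyperplane. By Carathéodory's theorem and homogeneity,
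$$\int\Gamma(\theta)\,d\gamma=\sum_{j=1}^q\Gamma(w_j)$$
for some $w_1,\dots,w_q$. Call this network of width $q$ a *twin* of $\theta$. It has the same $\|\theta\|$, $F$, $R$, $K$, $J\nabla R$ and $\|\nabla R\|$. When $K\succ0$, it also has the same value of
$$\|P\nabla R\|^2=\|\nabla R\|^2-(J\nabla R)^\top(JJ^\top)^{-1}J\nabla R.$$
It therefore suffices to prove each claim at width $q$, where sublevel sets of $R$ are compact.

Suppose $y\ne0$ is not regular. Removing the zero neurons of a twin shows that $y$ is a critical value of the smooth map $F$ on $(\mathbb R^{d+1}\setminus\{0\})^{q'}$ for some $q'\le q$. By Sard's theorem, such values form a null set. Claim (i) follows from compactness and continuity.

For (ii) we use Theorem 3.1 of Bolte, Daniilidis, and Lewis (2007). It concerns a subanalytic function $E$ that has a closed domain and is continuous on it. Near each critical point $a$, it gives $|E-E(a)|^\sigma\le C\operatorname{dist}(0,\partial E)$ for some $\sigma<1$, where $\partial E$ is the limiting subdifferential.

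Take $E=R$ on $\{F=y\}$ and $E=+\infty$ elsewhere. Since $y$ is regular, the domain is a closed semialgebraic $C^1$ manifold, and $\operatorname{dist}(0,\partial E)=\|P\nabla R\|$ on it. Near noncritical points the inequality holds by continuity. Finitely many of these neighborhoods cover the compact level set $\{E=\ell\}$. By compactness, they also cover $\{|E-\ell|\le\epsilon_0\}$ for some $\epsilon_0\in(0,1]$. Take the largest exponent and the largest constant. $\square$

The next lemma is the usual lazy training estimate (Chizat, Oyallon, and Bach 2019). Let $\mathcal L\subset L^2(N(0,I_d))$ be the span of the $n$ functions $x\mapsto\langle\nabla f(\vartheta;x),\nabla f(\vartheta;x_i)\rangle$. It depends on neither $\alpha$ nor $y$.

**Lemma 5.** *Suppose $x_i\ne\pm x_j$ for $i\ne j$. There are $c,C,\alpha_0>0$, depending on the data and $\nu$, such that the following holds for $\alpha\ge\alpha_0$. The supervised flow from $\vartheta$ converges to a point of $\mathcal M$. If $\|\theta_0-\vartheta\|\le\alpha^{-3}$, $\eta\le c\alpha^{-2}$, and $\lambda\|a_k\|\le c\|r_k\|$ whenever $\|r_k\|\le\|y\|+1$, then every iterate of (2) satisfies*
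$$\|\theta_k-\vartheta\|\le C/\alpha,\qquad \operatorname{dist}(f(\theta_k;\cdot),\mathcal L)\le C/\alpha^2.$$

*Proof.* We first show that the $\phi_i$ are linearly independent. Suppose $\sum_ic_i\phi_i=0$. Choose $u_0$ so that the numbers $t_i=\langle u_0,x_i\rangle^2$ are distinct. Restrict the identity to unit vectors $w=(v,\zeta u_0)$ with $v>0$, divide by $v$, and expand in $\zeta$. The even coefficients give $\sum_ic_it_i^j=0$ for every $j\ge0$, so all $c_i$ vanish.

The law of $\vartheta$ has full support, and a 2-homogeneous function with zero gradient is zero. Hence $K(\vartheta)$ is $\alpha^2$ times a fixed positive definite matrix. Since $J$ is globally Lipschitz, all eigenvalues of $K$ have order $\alpha^2$ on the unit ball around $\vartheta$ when $\alpha$ is large. Oddness in $v$ gives $f(\vartheta;\cdot)=0$, so $\|r_0\|\le\|y\|+1$.

In this ball,
$$r_{k+1}=r_k-\eta K_k(r_k+\lambda a_k)+O(\eta^2\alpha^2\|r_k\|^2).$$
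For small $c$, this gives $\|r_{k+1}\|\le(1-c'\eta\alpha^2)\|r_k\|$ with $c'>0$. Thus $\sum_k\eta\|r_k\|=O(\alpha^{-2})$. The path has length $O(1/\alpha)$ and never leaves the ball. The same estimates, applied to $\dot r=-Kr$, prove the claim about the flow.

Since $J_k=J(\vartheta)+O(1/\alpha)$, the vector $\theta_k-\vartheta$ lies within $O(\alpha^{-3})$ of the range of $J(\vartheta)^\top$. Moreover, $\|\nabla f(\vartheta;x)\|\le C\alpha(1+\|x\|)$, and $\nabla f(\cdot\,;x)$ is $C(1+\|x\|^2)$-Lipschitz. Linearizing at $\vartheta$ gives the last claim. $\square$

### A.3 Proof of Theorem 2

Lemma 4 gives the statement about regular labels. By Lemma 5, it remains to treat any $\alpha$ for which the supervised flow converges to an interpolant $m_0$. Since $y$ is regular, $m_0\in\mathcal M$.

By Lemma 4(i) and the bound $R\ge c\|\theta\|^2$, we can choose $B,\kappa,\rho$ so that
$$\{R\le R(m_0)+1,\ \|r\|\le\rho\}\subset\mathcal U_0.\tag{9}$$

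*Step 1: the flow (7) converges.* The flow preserves $F$, and $\dot R=-\frac14\|P\nabla R\|^2$. It therefore stays in $\mathcal U_0$ and exists for all time. Let $\ell=\lim_tR(m(t))$. If this value is reached in finite time, the flow is stationary from then on. Otherwise Lemma 4(ii) gives, for large $t$,
$$-\frac d{dt}(R-\ell)^{1-\sigma}=(1-\sigma)\frac{\|P\nabla R\|}{(R-\ell)^\sigma}\|\dot m\|\ge c\|\dot m\|.$$
The path has finite length, so it converges in $\mathcal H$ to some $m_\infty\in\mathcal M$. Since $\int\|P\nabla R\|^2dt<\infty$, we have $P\nabla R(m_\infty)=0$.

Put $\beta(t)=(JJ^\top)^{-1}J\nabla R$ evaluated at $m(t)$, and define
$$Q_t=\chi-\sum_i\beta_i(t)\phi_i.$$
Then $P\nabla R(m(t))=\nabla Q_t\circ m(t)$. By continuity, $\beta(t)$ converges to some $\beta$. Hence $Q_t$ converges to $Q=\chi-\sum_i\beta_i\phi_i$ in $C^1$ on the unit sphere $\mathbb S$.

*Step 2: the neurons have full support at every finite time.* Under sole supervision, each neuron solves $\dot w=-\frac1n\sum_ir_i(t)\nabla\phi_i(w)$. Since $K(m_0)\succ0$, the residual eventually decays exponentially. The Lipschitz constant of this vector field is therefore integrable on $[0,\infty)$, and the field vanishes at the origin. Its flow from time $0$ to time $\infty$ is thus a homeomorphism of $\mathbb R^{d+1}$.

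Under (7), each neuron solves $\dot w=-\frac14\nabla Q_t(w)$, whose flow up to a finite time is also a homeomorphism. So the law of $m(t)$ under $\gamma$ has full support.

*Step 3: $Q\ge0$.* This is the escape argument of Chizat and Bach (2018). With $\hat w=w/\|w\|$, homogeneity gives
$$\dot{\hat w}=-\tfrac14\nabla_{\mathbb S}Q_t(\hat w),\qquad \frac d{dt}\log\|w\|^2=-Q_t(\hat w).$$
Suppose $\min_{\mathbb S}Q<0$. By Sard's theorem, $Q|_{\mathbb S}$ has a regular value $-a\in(\min_{\mathbb S}Q,0)$. For all $t$ beyond some $t_2$, we have $|Q_t-Q|\le a/2$ on $\mathbb S$ and $\langle\nabla_{\mathbb S}Q,\nabla_{\mathbb S}Q_t\rangle>0$ on the compact set $\{Q=-a\}\cap\mathbb S$.

After time $t_2$, no direction can leave the nonempty open set $\{Q<-a\}\cap\mathbb S$. By Step 2, a set of neurons of positive measure has its directions there at time $t_2$. Their squared norms grow at least by the factor $e^{a(t-t_2)/2}$. This contradicts the boundedness of $m(t)$.

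*Step 4: the limit is optimal.* For every $\theta\in\mathcal H$,
$$R(\theta)-\langle\beta,F(\theta)\rangle=\int Q(\theta)\,d\gamma\ge0.\tag{10}$$
At $m_\infty$, Euler's identity shows that the integral equals $\frac12\langle m_\infty,P\nabla R(m_\infty)\rangle=0$. Therefore $R(m_\infty)=\langle\beta,y\rangle=R^*(y)$.

*Step 5: the iterates reach this value and stay there.* Write $R^*=R^*(y)$. We may assume $\epsilon\le\min(1,\epsilon_0)$, where $\epsilon_0$ is given by Lemma 4(ii) with $\ell=R^*$. Choose $T>0$ with $R(m(T))\le R^*+\epsilon/4$. By Theorem 1, for small $\omega$ the iterate with index $\lfloor T/\delta^2\rfloor$ is locked and has $R\le R^*+\epsilon/2$.

By Lemma 4(ii), $P\nabla R\ne0$ at all interpolants in the band $\epsilon/2\le R-R^*\le\epsilon$. Passing to twins and using compactness, we find $c,\rho'>0$ such that $\|P\nabla R\|\ge c$ at all points of this band with $\|r\|\le\rho'$.

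Consider a locked iterate with $R_k\le R^*+\epsilon$. Its residual is $O(\delta)$, so it lies in $\mathcal U_0$ by (9). By Lemma 3, the next $N$ iterates are locked, $R$ varies by $O(\tau)$ along them, and
$$R_{k+N}=R_k-\tfrac\tau4\|P_k\nabla R_k\|^2+O(\tau\sqrt\eta).$$
For small $\eta$, this is a decrease whenever $R_k\ge R^*+\epsilon/2$. Induction over blocks of $N$ steps shows that all later iterates are locked and satisfy $R\le R^*+\epsilon/2+O(\tau)\le R^*+\epsilon$. $\square$

### A.4 Proof of Corollary 1

The preceding proof gives a vector $\beta$ with $Q=\chi-\sum_i\beta_i\phi_i\ge0$ and $\langle\beta,y\rangle=R^*(y)$. These two conditions involve only the data and $\nu$, so we fix one such $\beta$ for all initializations. Put $Z=\{Q=0\}\cap\mathbb S$.

Each $\phi_i$ is odd in $v$, so $Q(v,u)+Q(-v,u)=\chi(v,u)+\chi(-v,u)>0$ on $\mathbb S$. Thus $Q$ is a nonzero analytic function on the connected sphere, and $Z$ has positive codimension.

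On the compact set $\mathbb S\setminus\mathcal N$ we have $Q\ge c_{\mathcal N}>0$. By (10),
$$c_{\mathcal N}\sum_{j:\ w_j/\|w_j\|\notin\mathcal N}\|w_j\|^2\le R(\theta_k)-R^*(y)-\langle\beta,r_k\rangle.$$
Theorem 2 makes the right side arbitrarily small. $\square$

### A.5 Proof of Theorem 3

If $n\ge Cd$, standard Gaussian estimates give $\|\bar x\|\le\nu/2$ and $\|\frac1n\sum_ix_ix_i^\top\|\le4$ with probability at least $0.95$. On this event,
$$\bar S\ge\tfrac12(\langle u,\bar x\rangle+\nu\|w\|)\ge\nu\|w\|/4,$$
so $\chi\ge\nu^2\|w\|^2/16$. Also $\bar S\le2\|u\|+\nu\|w\|/2$ and $\|\frac1n\sum_iS_i'x_i\|\le2$. By (8),
$$\|\nabla\bar\phi\|\le2\|u\|+2|v|+\nu\|w\|\le4\|w\|.$$
Integrating over the neurons proves the first claim.

Let $\mathcal F$ be the closed absolutely convex hull of the functions $x\mapsto S(\langle u,x\rangle)$ with $\|u\|\le1$, where $S(z)=\frac12(z+\sqrt{z^2+\nu^2})$. By homogeneity,
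$$f(\theta;\cdot)-f^*\in(\|\theta\|^2+A)\,\mathcal F.\tag{11}$$
The function $S$ is 1-Lipschitz and $S(0)\le1/2$. The contraction inequality therefore bounds the expected Rademacher complexity of $\mathcal F$ by $3\sqrt{d/n}$. Symmetrization and a second contraction give
$$\mathbb E\sup_{\varphi\in\mathcal F}\Big|\mathbb E_x|\varphi(x)|-\frac1n\sum_i|\varphi(x_i)|\Big|\le12\sqrt{d/n}.$$
By Markov's inequality, the supremum is at most $240\sqrt{d/n}$ with probability at least $0.95$. Combining this with (11) and the first claim proves the second. $\square$

### A.6 Proof of Theorem 4

Almost surely $x_i\ne\pm x_j$ for all $i\ne j$.

*(a)* Work on the event of Theorem 3, where $R^*(y^*)\le16A$. The $\phi_i$ are linearly independent and odd in $v$, so every label vector can be interpolated. Concatenating and rescaling networks shows that $R^*$ is subadditive and positively homogeneous. It is thus a finite convex function on $\mathbb R^n$, and hence continuous.

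Take a regular $y$ so close to $y^*$ that $R^*(y)\le17A$ and $\|y-y^*\|\le A\sqrt{d/n}$. Apply Theorem 2 with $\epsilon=A$, and take $\omega$ so small that $\|r_k\|\le A\sqrt{d/n}$ for $k\ge T/\delta^2$.

For $\varphi=f(\theta_k;\cdot)-f^*$, Theorem 3 gives $\|\theta_k\|^2\le CA$ and $\|\varphi\|_{L^1}\le CA\sqrt{d/n}$. Every member of $\mathcal F$ has $L^4$ norm at most 2, so (11) gives $\|\varphi\|_{L^4}\le CA$. By Hölder's inequality,
$$\mathcal E(\theta_k)\le\|\varphi\|_{L^1}^{2/3}\|\varphi\|_{L^4}^{4/3}\le CA^2(d/n)^{1/3}.$$

*(b)* We use the standard dimension argument for kernel methods. The target is the function $\frac12(z+\sqrt{z^2+2\nu^2})$ of $z=\langle u^*,x\rangle$. This function is not a polynomial, so it has a nonzero normalized Hermite coefficient $\mu$ of some degree $j>2p$.

For a unit vector $u$, let $H_u$ be the normalized Hermite polynomial of degree $j$ in $\langle u,x\rangle$. Then $\langle H_u,H_{u'}\rangle=\langle u,u'\rangle^j$. Project $\mathcal L$ onto the Hermite space of degree $j$, and let $\Pi$ be the orthogonal projection onto the image. This projection has rank at most $n$ and is independent of $u^*$. Moreover,
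$$\operatorname{dist}(f^*,\mathcal L)^2\ge\mu^2\big(1-\|\Pi H_{u^*}\|^2\big).$$

For independent uniform $u,u'$, the operator $\Sigma=\mathbb E_u[H_u\otimes H_u]$ has squared Hilbert–Schmidt norm $\mathbb E\langle u,u'\rangle^{2j}\le(2j/d)^j$. Hence
$$\mathbb E\|\Pi H_{u^*}\|^2=\operatorname{tr}(\Pi\Sigma)\le n(2j/d)^{j/2},$$
which tends to zero as $d\to\infty$ when $n\le d^p$. By Markov's inequality, $\operatorname{dist}(f^*,\mathcal L)^2\ge\mu^2/2$ with probability at least $0.9$ for large $d$. For large $\alpha$, Lemma 5 then gives $\mathcal E(\theta_k)\ge\mu^2/4=:c_p$ for every $k$.

*(c)* Under the zero-centered penalty, a constant discriminator has cost zero. For small $\|r_k\|$, inequality (3) with $s=0$ therefore gives $cH^2\le H\|r_k\|$, where $H=\sup_{\mathcal I}|g'(\psi_k;\cdot)|$. Together with the boundedness of $a_k$, this yields $\|a_k\|\le C\|r_k\|$ whenever $\|r_k\|\le\|y\|+1$. Lemma 5 thus applies for small $\lambda$, and the proof of (b) is unchanged. $\square$
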